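\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ran}{\mathbf{ran}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Cosmic Convergence in Law]{Cosmic Convergence in Law and Brownian Motion in the Cone of Fixed Points at Infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ryu showed that a fixed-point iteration with zero minimal displacement can fail to have a limiting direction, and interpreted its accumulation directions as fixed points at infinity. This paper shows that the cone $C$ of all fixed points at infinity governs random iterations. For i.i.d.\ averaged operators on a Hilbert space, under a growth condition that covers constant-step stochastic gradient descent on smooth convex losses whose mean is bounded below, we prove a law of the iterated logarithm with an explicit cluster set. If the noise at infinity lies in the closed span of $C$, the rescaled iterates converge in law to Brownian motion reflected in $C$. For arbitrary noise in finite dimensions, every scaling limit is a Brownian motion in $C$ with a maximal monotone drift. A counter example shows that this drift is real: noise can make an operator with fixed points diverge cosmically.
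\end{abstract}

\maketitle

\section{Introduction}
Let $\cH$ be a separable real Hilbert space, and let $T_\omega:\cH\to\cH$ be a random averaged operator. Draw $\omega_1,\omega_2,\dots$ independently and consider
\begin{equation}\label{eq:iter}
x^{k+1}=T_{\omega_{k+1}}(x^k),
\end{equation}
with a deterministic $x^0$. Stochastic gradient descent with a constant step size, random projection methods, Langevin iterations, and splitting methods with i.i.d.\ errors have this form. Write $T=\E T_\omega$ for the mean operator and $v$ for its minimal displacement vector, the point of $\overline{\ran(I-T)}$ closest to $0$.

Without randomness, $x^k=-kv+o(k)$ by Pazy's theorem \cite{Pazy}. When $v=0$ and there is no fixed point, Bauschke, Douglas, and Moursi \cite{BDM} conjectured that in finite dimensions $x^k/\|x^k\|$ still converges. This is called \emph{cosmic convergence}. Ryu \cite{Ryu} found one example in which the direction oscillates and another, in $\ell^2$, in which it tends weakly to $0$. He also showed that the accumulation points of the direction belong to the closed convex cone
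\[
C=\{q\in\cH\,|\,\ip{T(x)-x}{q}\ge0\text{ for all }x\in\cH\}.
\]
(His proof uses asymptotic regularity \cite{GK}, which averaged operators with $v=0$ have.) Following his interpretation, we call $C$ the cone of \emph{fixed points at infinity}.

With randomness, the general theory covers two situations. Escape at linear speed is described by laws of large numbers \cite{KM,GoK,PPR}. If an invariant probability measure exists, the iterates in $\R^n$ converge in law \cite{HLS}. This paper treats the critical case between the two, in which $v=0$ and no invariant measure need exist. We allow $T$ to have fixed points.

\subsection{Contribution and organization of this paper}
We prove limit theorems for \eqref{eq:iter} at and just above the scale $\sqrt k$. They require no differentiability of the operators, no error bound, and no structure on $C$.

Section~\ref{s:prelim} states the assumptions and constructs the \emph{noise at infinity}, a centered random vector $\xi$. Let $\eta$ be its component in the closed span of $C$.

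Section~\ref{s:refl} compares \eqref{eq:iter} with the projected random walk
\begin{equation}\label{eq:walk}
y^{k+1}=\Pi_C(y^k+\eta_{k+1}),\qquad y^0=0.
\end{equation}
Almost surely $\|x^k-y^k\|=o(\sqrt{k\log\log k})$. This gives a law of the iterated logarithm and a converse to Ryu's theorem: under nondegenerate noise, every unit vector of $C$ is a strong cosmic accumulation point. If $\xi=\eta$, then $x^{\lfloor kt\rfloor}/\sqrt k$ converges in law to Brownian motion reflected in $C$. If moreover $\xi\ne0$, strong cosmic convergence holds in law.

Section~\ref{s:class} allows $\xi\ne\eta$ in finite dimensions. The rescaled iterates are tight, and every limit solves
\[
dZ\in-B(Z)\,dt+dW
\]
for a maximal monotone operator $B$ whose domain is dense in $C$.

Section~\ref{s:count} shows that all scale-invariant drifts permitted by this theorem occur, and that the scaling limit need not be unique. Section~\ref{s:disc} interprets the results and compares them with earlier work.

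\section{Preliminaries}\label{s:prelim}
Write $D_\omega=T_\omega-I$ and $D=T-I$. Throughout, $T_\omega(x)$ is jointly measurable, $\E\|T_\omega(0)\|^2<\infty$, and every $T_\omega$ is $\theta$-averaged for a fixed $\theta\in(0,1)$. The last condition means
\begin{equation}\label{eq:avg}
2\ip{D_\omega x-D_\omega y}{x-y}\le-\theta^{-1}\|D_\omega x-D_\omega y\|^2 .
\end{equation}
We also assume that \emph{at least one} of the following holds.
\begin{enumerate}
\item[(H1)] $\sum_{k\ge1}k^{-3/2}\|T^k(0)\|<\infty$. This holds whenever $T$ has a fixed point.
\item[(H2)] $T_\omega=I-\nabla f_\omega$ with $f_\omega$ convex and normalized by $f_\omega(0)=0$, and $f=\E f_\omega$ is bounded below.
\item[(H3)] $T_\omega(x)-T(x)$ does not depend on $x$, and $\|T^k(0)\|=o(\sqrt k)$.
\end{enumerate}

Write $\Pi$ for projections, $N_C$ for the normal cone operator, $V$ for the closed span of $C$, and
\[
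K=\{n\in\cH\,|\,\ip nq\ge0\text{ for all }q\in C\}.
\]
By the bipolar theorem, $K$ is the closed convex cone generated by $\ran\,D$. It contains $V^\perp$. For any $x$, the vector $\Pi_Cx-x$ belongs to $K$ and is orthogonal to $\Pi_Cx$. We often use
\begin{equation}\label{eq:young}
\|a+b\|^2/(s+t)\le\|a\|^2/s+\|b\|^2/t\qquad(s,t>0).
\end{equation}

\subsection{The noise at infinity}
Let $w_i$ be the unique solution of $w_i=2^iD(w_i)$, which exists by the contraction principle.

\begin{lem}\label{lem:noise}
The vectors $D_\omega(w_i)$ converge in $L^2$ to a centered random vector $\xi_\omega$. Put $F_\omega=D_\omega-\xi_\omega$ and fix $\beta\in(\theta,1)$. There are points $z_k$, random vectors $\delta^k$, and a nonincreasing sequence of integrable random variables $h^k\ge\|\delta^k\|^2$ such that
\[
\|z_k\|=o(\sqrt k),\qquad\|\E\delta^k\|=o(1/\sqrt k),\qquad\E h^k\to0,
\]
and almost surely, for all $x$ and $k$,
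\begin{equation}\label{eq:key}
2\ip{F_\omega x}{x-z_k}+\beta^{-1}\|F_\omega x\|^2\le h^k+2\ip{\delta^k}{x-z_k}.
\end{equation}
\end{lem}
\begin{proof}
\emph{Under (H1) or (H3).} Let $r(j)=\|T^j(0)\|$ and $\rho(\lambda)=\max_{j\le\lambda}r(j)$. With $\lambda=2^i$ and $a=\lambda/(1+\lambda)$ we have $w_i=aT(w_i)$, so
\[
\|w_i-T^j(0)\|\le a\|w_i-T^{j-1}(0)\|+(1-a)r(j).
\]
Iterating up to $j=\lambda$ and using $a^\lambda\le1/2$ gives $\|w_i\|\le4\rho(\lambda)$. Hence $a_i=2^{-i/2}\|w_i\|$ tends to $0$ under (H3). Non-expansiveness gives $r(j)\le r(m+j)+r(m)$. Averaging over $\lambda<m\le2\lambda$ yields $\rho(\lambda)\le(2/\lambda)\sum_{\lambda<m\le3\lambda}r(m)$. Hence $\sum a_i<\infty$ under (H1).

Note that $\|D(w_i)\|=2^{-i/2}a_i$. The expectation of \eqref{eq:avg} therefore gives
\[
\E\|D_\omega w_{i+1}-D_\omega w_i\|^2\le3(a_i+a_{i+1})^2.
\]
Under (H1) the increments of $D_\omega w_i$ are thus summable in $L^2$. Under (H3), $D_\omega w_i-Dw_i$ does not depend on $i$. In both cases $\xi$ exists, is centered, and $\sup_{m\ge i}\|D_\omega w_m-\xi\|\to0$ in $L^2$. For $2^i\le k<2^{i+1}$ set
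\[
z_k=w_i,\qquad\delta^k=D_\omega w_i-\xi,\qquad h^k=(\beta-\theta)^{-1}\sup_{m\ge i}\|D_\omega w_m-\xi\|^2 .
\]
Then \eqref{eq:key} follows from \eqref{eq:avg} and \eqref{eq:young}.

\emph{Under (H2).} The gradients $\nabla f_\omega$ are $2\theta$-Lipschitz, so
\begin{equation}\label{eq:smooth}
f_\omega(z)\ge f_\omega(x)+\ip{\nabla f_\omega(x)}{z-x}+\tfrac1{4\theta}\|\nabla f_\omega(z)-\nabla f_\omega(x)\|^2 .
\end{equation}
The point $w_i$ minimizes $f+2^{-i-1}\|\cdot\|^2$, so $f(w_i)\to\inf f$ and $D(w_i)\to0$. Apply \eqref{eq:smooth} with $x=(w_i+w_m)/2$ and $z=w_i,w_m$, and add:
\[
\E\|D_\omega w_i-D_\omega w_m\|^2\le8\theta\,\big(f(w_i)+f(w_m)-2\inf f\big).
\]
Thus $\xi$ exists and is centered.

Let $c_i=\ip{\nabla f_\omega(w_i)}{w_i}-f_\omega(w_i)$. Convexity gives $f_\omega(x)+\ip{D_\omega w_i}{x}+c_i\ge0$ for all $x$, and in particular $c_i\ge0$. Also $\E c_i\le-\inf f$. Let $c$ be the lower limit of $c_i$ along a subsequence on which $D_\omega w_i\to\xi$ almost surely. By Fatou's lemma, $\Phi_\omega=f_\omega+\ip\xi\cdot+c$ satisfies
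\[
\Phi_\omega\ge0,\qquad\nabla\Phi_\omega=-F_\omega,\qquad\E\Phi_\omega(z)\le f(z)-\inf f .
\]
Nonnegativity and smoothness give $\|F_\omega x\|^2\le4\theta\Phi_\omega(x)$. Combining this with \eqref{eq:smooth} for $\Phi_\omega$ and with \eqref{eq:young}, we get
\[
2\ip{F_\omega x}{x-z}+\beta^{-1}\|F_\omega x\|^2\le\tfrac{2\beta}{\beta-\theta}\Phi_\omega(z).
\]
Choose points $\bar z_m$ with $\E\Phi_\omega(\bar z_m)\le2^{-m}$, and let $m(k)\uparrow\infty$ so slowly that $z_k=\bar z_{m(k)}$ is $o(\sqrt k)$. Take $\delta^k=0$ and $h^k=\frac{2\beta}{\beta-\theta}\sum_{m\ge m(k)}\Phi_\omega(\bar z_m)$.
\end{proof}

For additive noise, $\xi$ is the noise itself. The next lemma says that once $\xi$ is subtracted, every fixed point at infinity of the mean operator is one of the sample operators as well.

\begin{lem}\label{lem:push}
Almost surely, $F_\omega(x)\in K$ for all $x$. For each $q\in C$, almost surely, $\ip{F_\omega(x+rq)}q\to0$ as $r\to\infty$ for all $x$.
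\end{lem}
\begin{proof}
Let $q\in C$ be a unit vector. For all $x,y$,
\[
\ip{T_\omega(x+rq)-T_\omega(y)}q\le\|x+rq-y\|=r+\ip{x-y}q+o(1).
\]
So $\ip{D_\omega(x+rq)}q$, which is nonincreasing in $r$ by \eqref{eq:avg}, tends to $\tau_\omega=\inf_y\ip{D_\omega y}q$. Monotone convergence and $q\in C$ give $\E\tau\ge0$. But $\tau\le\ip\xi q$ almost surely, and $\E\ip\xi q=0$. Hence $\tau=\ip\xi q$ almost surely. For the first claim, use a countable dense set of such $q$.
\end{proof}

Define
\[
\eta=\Pi_V\xi,\qquad\nu=\xi-\eta,\qquad\kappa=\frac{\E\|\nu\|^2}{1-\theta}.
\]
A subscript $j$ on a function of $\omega$ means evaluation at $\omega_j$. Let $\cF_j=\sigma(\omega_1,\dots,\omega_j)$ and $S_j=\eta_1+\dots+\eta_j$. With $p_j=F_{\omega_j}(x^{j-1})$, the iteration reads
\begin{equation}\label{eq:dec}
x^j=x^{j-1}+\eta_j+\ell_j,\qquad\ell_j=p_j+\nu_j\in K .
\end{equation}

\subsection{Two normalizations}
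We treat two settings at once. In each, $k$ is the time horizon, $R=R_k$ is the spatial scale, and $\Pb^*$ measures a sequence of events $A_k$.
\begin{enumerate}
\item[(I)] $R=\sqrt k$, and $\Pb^*(A_k)=\limsup_k\Pb(A_k)$.
\item[(II)] $R=\sqrt{2k\Lambda_k}$ with $\Lambda_k=\log\log\max\{k,16\}$. Here $k$ runs through the powers of $2$, and $\Pb^*(A_k)=\Pb(A_k\text{ infinitely often})$.
\end{enumerate}
For random variables, $U_k=O(1)$ means $\Pb^*(|U_k|>M)\to0$ as $M\to\infty$, and $U_k=o(1)$ means $\Pb^*(|U_k|>\varepsilon)=0$ for all $\varepsilon>0$. These are statements in probability under (I) and almost sure statements under (II). Maxima and sums over $j$ run up to $k$. In the next two lemmas, $g\ge0$ is a fixed square-integrable function of $\omega$, while the other random objects may depend on $k$.

\begin{lem}\label{lem:mart}
(a) Let $m_j$ be real martingale differences with $|m_j|\le g_j$ and $\sum_j\E[m_j^2|\cF_{j-1}]\le\sigma^2k$ for a constant $\sigma>0$. Then
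\[
\Pb^*\Big(\max_{i\le k}\Big|\sum_{j\le i}m_j\Big|>MR\Big)\le16\sigma^2/M^2 .
\]
(b) Let $d$ be a centered vector-valued function of $\omega$ with $\|d\|\le g$. Let $a_j$ be $\cF_{j-1}$-measurable with $\max_j\|a_j\|=O(R)$. Then the partial sums of $\ip{a_j}{d_j}$ are uniformly $O(R^2)$. They are uniformly $o(R^2)$ if $\sum_j\E[\ip{a_j}{d_j}^2|\cF_{j-1}]=o(kR^2)$.
\end{lem}
\begin{proof}
Under (I), part (a) is Doob's inequality. Under (II), it suffices to show that the left side is $0$ for $M=4\sigma$. We use the truncation of de Acosta \cite{dA}. Let $b_k=(\sigma/4)\sqrt{k/\Lambda_k}$, and let $m'_j$ be $m_j1_{g_j\le b_k}$ minus its conditional mean. Freedman's inequality \cite{Fr} with $a=3\sigma R$ gives
\[
\Pb\Big(\max_i\Big|\sum_{j\le i}m'_j\Big|\ge a\Big)\le2\exp\Big(-\frac{a^2}{2(\sigma^2k+2b_ka)}\Big)\le2e^{-2\Lambda_k},
\]
which is summable over the powers of $2$. Next, $|m_j-m_j'|\le r_j+\E r_j$ with $r_j=g_j1_{g_j>b_j}$. Since $\sum_{j\le J}1/R_j$ is at most a constant times $b_J$, the sum $\sum_{j\ge1}\E r_j/R_j$ is at most a constant times $\E g^2$. Kronecker's lemma gives $\sum_j(r_j+\E r_j)=o(R)$, which proves (a).

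For (b), apply (a) to $\ip{a_j}{d_j}/R$, stopped just before $\|a_j\|$ exceeds $M'R$ or the accumulated conditional variance exceeds $\sigma^2k$. Take $M'$ large. Then take $\sigma$ large for the first claim and small for the second.
\end{proof}

\begin{lem}\label{lem:growth}
Let $d$ be a function of $\omega$ with $\|d\|\le g$ and $\|\E d\|=o(1/\sqrt k)$. Suppose an adapted sequence, with deterministic $a_0=o(\sqrt k)$, satisfies
\[
\|a_j\|^2\le\|a_{j-1}\|^2+2\ip{a_{j-1}}{d_j}+g_j^2 .
\]
Then $\Pb^*(\max_j\|a_j\|>MR)\le256\,\E g^2/M^2$.
\end{lem}
\begin{proof}
We may assume $M^2>4\E g^2$. Let $\tau$ be the first time that $\|a_j\|>MR$, and put $m_j=1_{j\le\tau}\ip{a_{j-1}}{d_j-\E d}/(MR)$. If $\tau\le k$, summation and the law of large numbers give
\[
M^2R^2\le2MR\sum_jm_j+k\,\E g^2+o(R^2).
\]
So $\sum_jm_j\ge(3M/8-o(1))R$. Apply Lemma~\ref{lem:mart}(a) at level $M/4$, with the bound $|m_j|\le g_j+\E g$.
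\end{proof}

In particular, $S_j$, $\xi_1+\dots+\xi_j$, and the walk $y^j$ of \eqref{eq:walk} are uniformly $O(R)$.

\section{Reflection in the cone of fixed points at infinity}\label{s:refl}
The projected walk stays in $C$, and the correction made at each step lies in $K$ and is orthogonal to the new position. We show that \eqref{eq:dec} has approximate versions of these properties, and that they determine the path up to an error $\sqrt{\kappa k}$.

\subsection{Estimates}
Write $t_-=\max\{-t,0\}$ and
\[
e_j=2\ip{\ell_j}{x^{j-1}}+\|\ell_j\|^2 .
\]

\begin{lem}\label{lem:est}
Allow the starting point to depend on $k$, with $x^0=O(\sqrt k)$. Then:
\begin{enumerate}
\item[(a)] $\max_j\|x^j\|=O(R)$.
\item[(b)] $\sum_j\ip{x^j}n_-=o(kR)$ for every $n\in K$.
\item[(c)] $\sum_{i<j\le m}e_j\le\kappa(m-i)+o(R^2)$, uniformly in $0\le i\le m\le k$.
\end{enumerate}
\end{lem}
\begin{proof}
Take $z,\delta,h$ from Lemma~\ref{lem:noise}, dropping the index $k$. Put $a_j=x^j-z$. By \eqref{eq:key},
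\[
s_j:=h_j+2\ip{\delta_j-p_j}{a_{j-1}}\ge\|p_j\|^2/\beta .
\]
By \eqref{eq:young}, $\|p_j+\xi_j\|^2\le\sqrt\beta\,s_j+\|\xi_j\|^2/(1-\sqrt\beta)$. Expanding $a_j=a_{j-1}+p_j+\xi_j$ gives
\begin{equation}\label{eq:energy}
\|a_j\|^2+(1-\sqrt\beta)s_j\le\|a_{j-1}\|^2+2\ip{a_{j-1}}{\xi_j+\delta_j}+h_j+\frac{\|\xi_j\|^2}{1-\sqrt\beta}.
\end{equation}
Lemma~\ref{lem:growth}, with $g^2$ a multiple of $\|\xi\|^2+h^1$, proves (a) for $x^0=0$. Non-expansiveness extends it to $x^0=O(\sqrt k)$.

Since $h^k$ is nonincreasing with $\E h^k\to0$, the law of large numbers gives $\sum_jh_j=o(k)$. By Lemma~\ref{lem:mart}(b) and $\|\E\delta\|=o(1/\sqrt k)$, the partial sums of $\ip{\delta_j}{a_{j-1}}$ are uniformly $o(R^2)$. The same holds when the sums are restricted to a predictable set of indices. Summing \eqref{eq:energy} now yields
\begin{equation}\label{eq:diss}
\sum_js_j=O(R^2),\qquad\text{hence}\qquad\sum_j\|p_j\|=O(\sqrt k\,R).
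\end{equation}

By (a), the vectors $n$ that satisfy (b) form a closed convex cone. So it suffices to treat $n=D(\bar x)=\E F_\omega(\bar x)$ for a fixed $\bar x$. By \eqref{eq:avg},
\[
\ip{F_{\omega_j}(\bar x)}{x^{j-1}-\bar x}\ge\ip{p_j}{x^{j-1}-\bar x}\ge\ip{\delta_j}{a_{j-1}}-\tfrac12s_j-\|p_j\|\,\|z-\bar x\| .
\]
Sum over the predictable set of $j$ with $\ip{x^{j-1}}n<0$. By Lemma~\ref{lem:mart}(b), the left side is $-\sum_j\ip{x^{j-1}}n_-+O(R^2)$. By \eqref{eq:diss}, the right side is at least $-O(R^2)-o(kR)$. Since $R=o(k)$, this proves (b).

For (c), use $\|p_j+\nu_j\|^2\le\|p_j\|^2/\beta+\|\nu_j\|^2/(1-\beta)$ and \eqref{eq:key} to get
\[
e_j\le h_j+2\ip{\delta_j}{a_{j-1}}+2\ip{p_j}z+2\ip{\nu_j}{x^{j-1}}+\frac{\|\nu_j\|^2}{1-\beta}.
\]
The first two terms have partial sums $o(R^2)$. So does the third, because $z=o(\sqrt k)$ and $\sum_{j\le m}p_j=x^m-x^0-\sum_{j\le m}\xi_j$ is uniformly $O(R)$.

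For the fourth term, let $n\in V^\perp$. Then $\pm n\in K$, so (a) and (b) give $\sum_j\ip{x^{j-1}}n^2=o(kR^2)$. Apply this to the eigenvectors of the covariance operator of $\nu$, which has finite trace, and use (a) for the tail of the expansion. The conditional variances of the fourth term then sum to $o(kR^2)$. By Lemma~\ref{lem:mart}(b), its partial sums are $o(R^2)$.

The last term sums to $(m-i)\E\|\nu\|^2/(1-\beta)+o(k)$. Let $\beta\downarrow\theta$.
\end{proof}

We say $\eta$ has \emph{finite rank} if it takes values in the span $V_0$ of finitely many vectors of $C$. A large multiple $\bar q$ of the sum of these vectors then satisfies
\begin{equation}\label{eq:qbar}
|\ip ns|\le\|s\|\ip n{\bar q}\qquad(n\in K,\ s\in V_0).
\end{equation}

\begin{lem}\label{lem:block}
If $\eta$ has finite rank, then for $i\le m$ and $c\in C$,
\begin{multline*}
\|x^m-(S_m-S_i)-c\|^2\le\|x^i-c\|^2+\sum_{i<j\le m}e_j\\
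+2\max_{i\le j\le m}\|S_j-S_i\|\sum_{i<j\le m}\ip{\ell_j}{\bar q}.
\end{multline*}
\end{lem}
\begin{proof}
At step $j$ the left side changes by $e_j-2\ip{\ell_j}c-2\ip{\ell_j}{S_{j-1}-S_i}$. Use $\ell_j\in K$ and \eqref{eq:qbar}.
\end{proof}

\subsection{Invariance principle}
\begin{thm}\label{thm:inv}
For any fixed $x^0$, the sequences \eqref{eq:iter} and \eqref{eq:walk} satisfy
\[
\|x^k-y^k\|=o\big(\sqrt{k\log\log k}\big)\quad\text{almost surely},
\]
and, for every $\varepsilon>0$,
\[
\Pb\Big(\max_{j\le k}\|x^j-y^j\|>(\sqrt\kappa+\varepsilon)\sqrt k\Big)\to0 .
\]
\end{thm}
\begin{proof}
It suffices to prove, under both (I) and (II), that
\begin{equation}\label{eq:goal}
\max_j\|x^j-y^j\|\le\sqrt{\kappa k}+o(R).
\end{equation}

First assume $\eta$ has finite rank. We compare both sequences with a path that is projected onto $C$ only $N$ times. Let $\{\bar n_m\}_{m\ge1}$ be dense in the unit ball of $K$, and let $\psi(x)=\sum_m2^{-m}\ip x{\bar n_m}_-$. By Lemma~\ref{lem:est}, $\sum_j\psi(x^j)=o(kR)$. Fix $N$. Let $t_0=0$, and for $1\le i\le N$ let $t_i$ minimize $\psi(x^j)$ over $(i-1)k/N<j\le ik/N$. Then
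\begin{equation}\label{eq:good}
\psi(x^{t_i})=o(R).
\end{equation}
The rest of this comparison is pathwise, so the $t_i$ need not be stopping times.

Put $u_0=0$, and define $u_i$ and $n_i\in K$ by
\[
u_i=\Pi_C(u_{i-1}+S_{t_i}-S_{t_{i-1}})=u_{i-1}+S_{t_i}-S_{t_{i-1}}+n_i .
\]
Let $\tilde u^j=u_i+S_j-S_{t_i}$, where $i$ is the last index with $t_i\le j$. Since $n_i\perp u_i$, every $x$ satisfies
\begin{equation}\label{eq:jump}
\|x-u_i\|^2\le\|x-(u_i-n_i)\|^2+2\ip x{n_i}_- .
\end{equation}
Each $n_i/R$ is a continuous function of the $N$ increments of $S/R$, which lie in the finite dimensional space $V_0$. So on the event $\max_j\|S_j\|\le MR$, the vectors $n_i/R$ lie in a fixed compact subset of $K$. Cover this set by a finite net of multiples of the $\bar n_m$. Then \eqref{eq:good} and Lemma~\ref{lem:est}(a) give $\ip{x^{t_i}}{n_i}_-=o(R^2)$.

Let $\Omega_N=\max\{\|S_j-S_i\|:i\le j\le k,\ j-i\le2k/N\}$. Apply Lemma~\ref{lem:block} with $c=u_i$ after time $t_i$, and \eqref{eq:jump} at time $t_i$. With Lemma~\ref{lem:est}(c), we get
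\begin{equation}\label{eq:xu}
\max_j\|x^j-\tilde u^j\|^2\le\kappa k+o(R^2)+2\Omega_N\ip{x^k-x^0-S_k}{\bar q}.
\end{equation}
The walk also has the form \eqref{eq:dec}, with corrections $\ell'_j\in K$ orthogonal to $y^j$. Its analogue of $e_j$ equals $-2\ip{\ell'_j}{\eta_j}-\|\ell'_j\|^2$, which is at most $2\Omega_N\ip{\ell'_j}{\bar q}$ when $k\ge N$. Moreover $\ip{y^{t_i}}{n_i}\ge0$. The same argument gives
\begin{equation}\label{eq:yu}
\max_j\|y^j-\tilde u^j\|^2\le4\Omega_N\ip{y^k-S_k}{\bar q}.
\end{equation}
The inner products in \eqref{eq:xu} and \eqref{eq:yu} are $O(R)$ and do not depend on $N$. Also $\Pb^*(\Omega_N>\varepsilon R)\to0$ as $N\to\infty$, by Donsker's theorem under (I) and Strassen's theorem \cite{Str} under (II). This proves \eqref{eq:goal} for finite rank.

In general, choose $V_0$, spanned by finitely many vectors of $C$, so that $\eta''=\eta-\Pi_{V_0}\eta$ is small in $L^2$. The operators $T_\omega-\eta''_\omega$ satisfy our assumptions with the same $T$, $C$, and $\kappa$, and with $\Pi_{V_0}\eta$ in place of $\eta$. Let $\hat x^j$ and $\hat y^j$ be the corresponding sequences. By \eqref{eq:avg} and \eqref{eq:young}, $a_j=x^j-\hat x^j$ satisfies
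\[
\|a_j\|^2\le\|a_{j-1}\|^2+2\ip{a_{j-1}}{\eta''_j}+\|\eta''_j\|^2/(1-\theta).
\]
So does $a_j=y^j-\hat y^j$, since $\Pi_C$ is non-expansive. In both cases Lemma~\ref{lem:growth} gives
\begin{equation}\label{eq:trunc}
\Pb^*\big(\max_j\|a_j\|>\varepsilon R\big)\le\frac{256\,\E\|\eta''\|^2}{(1-\theta)\varepsilon^2}.
\end{equation}
Let $\E\|\eta''\|^2\to0$.
\end{proof}

\subsection{Limit theorems}
For a path $\gamma:[0,1]\to\cH$, define $u_0=0$ and
\[
u_i=\Pi_C\big(u_{i-1}+\gamma(\tfrac iN)-\gamma(\tfrac{i-1}N)\big),\qquad\Gamma_N\gamma(t)=u_{\lfloor Nt\rfloor}.
\]
Let $\Sigma$ be the covariance operator of $\eta$, and let $W$ be a Brownian motion in $V$ with covariance $\Sigma$. Write
\[
X_k(t)=x^{\lfloor kt\rfloor}/\sqrt k,\qquad0\le t\le1 .
\]
Convergence of paths is in the Skorokhod space over $\cH$ with its norm topology.

\begin{thm}\label{thm:clt}
The paths $\Gamma_NW$ converge uniformly in probability to a continuous process $Z$, which we call Brownian motion reflected in $C$. If $\kappa=0$, in particular if $C$ has dense span, then $X_k$ converges in law to $Z$. If in addition $\Sigma\ne0$, then $Z(1)\ne0$ almost surely and
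\[
x^k/\|x^k\|\to Z(1)/\|Z(1)\|\quad\text{in law, in the norm topology.}
\]
\end{thm}
\begin{proof}
Inequality \eqref{eq:yu} holds equally for the grid $t_i=\lfloor ik/N\rfloor$. Let $i(j)$ be the last index with $t_i\le j$. For finite rank we obtain
\begin{equation}\label{eq:coarse}
\lim_{N\to\infty}\limsup_{k\to\infty}\Pb\big(\max_j\|y^j-u_{i(j)}\|>\varepsilon\sqrt k\big)=0 .
\end{equation}
This extends to general $\eta$. Indeed, \eqref{eq:trunc} controls $y^j-\hat y^j$. Further, $\|u_i-\hat u_i\|^2+(k-t_i)\E\|\eta''\|^2$ is a nonnegative supermartingale, so $\max_i\|u_i-\hat u_i\|>\varepsilon\sqrt k$ has probability at most $\E\|\eta''\|^2/\varepsilon^2$ for every $N$.

Apply \eqref{eq:coarse} to the increments $\sqrt k\,(W(j/k)-W((j-1)/k))$, with $k$ a large common multiple of $N$ and $N'$. It shows that $\Gamma_NW$ is Cauchy in probability. The limit is continuous, because the jumps of $\Gamma_NW$ are bounded by increments of $W$. For fixed $N$, the central limit theorem shows that $u_{i(\lfloor kt\rfloor)}/\sqrt k$ converges in law to $\Gamma_NW$. By \eqref{eq:coarse}, $y^{\lfloor kt\rfloor}/\sqrt k$ converges in law to $Z$. If $\kappa=0$, so does $X_k$, by Theorem~\ref{thm:inv}.

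If $\Sigma\ne0$, choose $q\in C$ with $\ip{\Sigma q}q>0$. The process $\ip{Z-W}q$ is nondecreasing and $\ip Zq\ge0$. Hence $\ip{Z(1)}q\ge\max_s\ip{W(1)-W(s)}q>0$ almost surely.
\end{proof}

\begin{fact}[\cite{Br,Mo}]\label{fact:sweep}
Let $\gamma:[0,1]\to\cH$ be absolutely continuous with $\dot\gamma\in L^2$. The problem $\dot u\in\dot\gamma-N_C(u)$, $u(0)=0$, has a unique absolutely continuous solution $\Gamma\gamma$. Moreover, $\Gamma_N\gamma\to\Gamma\gamma$ uniformly, and $\|\Gamma\gamma_1-\Gamma\gamma_2\|_\infty\le\int_0^1\|\dot\gamma_1-\dot\gamma_2\|$.
\end{fact}

Let $\mathcal S$ be the set of paths $\gamma(t)=\int_0^t\Sigma^{1/2}a(s)\,ds$ with $\int_0^1\|a\|^2\le1$.

\begin{thm}\label{thm:lil}
For any value of $\kappa$, almost surely the sequence $x^k/\sqrt{2k\log\log k}$ is relatively compact in norm, and its cluster set is the closure of
\[
\{\Gamma\gamma(1)\,|\,\gamma\in\mathcal S\}\subseteq C .
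\]
If $\Sigma$ is injective on $V$, then almost surely every unit vector of $C$ is a strong limit of $x^k/\|x^k\|$ along a subsequence on which $\|x^k\|\to\infty$.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:inv}, we may replace $x^k$ by $y^k$ in the first claim. Suppose $\eta$ has finite rank. Strassen's theorem says that almost surely the paths $S_{\lfloor kt\rfloor}/R_k$, for all integers $k$, are relatively compact in the uniform norm with cluster set $\mathcal S$. Consider a subsequence on which they converge to $\gamma$. Inequality \eqref{eq:yu}, with $t_i=\lfloor ik/N\rfloor$, holds for every $k\ge N$. It shows that the upper limit of $\|y^k/R_k-\Gamma_N\gamma(1)\|$ along the subsequence tends to $0$ as $N\to\infty$. So $y^k/R_k\to\Gamma\gamma(1)$ by Fact~\ref{fact:sweep}. This proves the first claim for finite rank.

Replacing $\eta$ by $\Pi_{V_0}\eta$ replaces $\mathcal S$ by $\Pi_{V_0}\mathcal S$. By Fact~\ref{fact:sweep}, this moves each $\Gamma\gamma(1)$ by at most $(\E\|\eta''\|^2)^{1/2}$. Together with \eqref{eq:trunc}, this gives the general case.

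For $q\in C$, the path $t\mapsto tq$ is fixed by $\Gamma$. If $\Sigma$ is injective on $V$, we can approximate $q$ by a vector $q'$ in the range of $\Sigma^{1/2}$. A small multiple of $t\mapsto tq'$ belongs to $\mathcal S$, and $\Gamma$ is positively homogeneous. So the directions of the nonzero cluster points are dense among the unit vectors of $C$. A diagonal argument finishes the proof.
\end{proof}

For example, if $V$ is finite dimensional and $\Sigma=\sigma^2I$ on $V$, the cluster set is $\{q\in C\,|\,\|q\|\le\sigma\}$.

\section{Scaling limits in finite dimensions}\label{s:class}
In this section, $\cH$ is finite dimensional and $\kappa$ is arbitrary. Call a maximal monotone operator $B$ on $V$ \emph{admissible with constant $\kappa$} if the closure of its domain is $C$ and
\[
-b\in K,\qquad-2\ip bz\le\kappa\qquad\text{whenever }b\in B(z).
\]
For $\kappa=0$ this forces $B=N_C$, with normal cones taken in $V$. A \emph{solution} of
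\begin{equation}\label{eq:sde}
dZ\in-B(Z)\,dt+dW,\qquad Z(0)=0,
\end{equation}
is a continuous path $Z=W+L$ in $C$ such that $L$ has bounded variation and the measure $\ip{Z-z}{dL+b\,dt}$ is nonpositive whenever $b\in B(z)$.

\begin{fact}[\cite{Ce}]\label{fact:cepa}
Let $B$ be maximal monotone on a Euclidean space. If its domain has nonempty interior and has $0$ in its closure, then \eqref{eq:sde} has a unique solution for every continuous path $W$ with $W(0)=0$.
\end{fact}

This applies to admissible operators, since the domain of a maximal monotone operator on $V$ contains the interior of its closure.

\begin{thm}\label{thm:class}
Every subsequence of $\{X_k\}$ has a further subsequence that converges in law to the solution of \eqref{eq:sde}, for some deterministic operator $B$ that is admissible with constant $\kappa$.
\end{thm}
\begin{proof}
Use normalization (I) and $V_0=V$. For $z\in C$, let $X_k^z$ be the rescaled iteration started from $x^0=\sqrt k\,z$. By non-expansiveness, $X_k-X_k^0\to0$ uniformly.

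\emph{Step 1: tightness.} The continuous function $\psi$ vanishes exactly on $C$. So the times in \eqref{eq:good} satisfy $\operatorname{dist}(x^{t_i},C)=o(\sqrt k)$. Put $t_{N+1}=k$. Lemmas~\ref{lem:est} and \ref{lem:block} give
\[
\max_{t_i\le j\le t_{i+1}}\|x^j-\Pi_Cx^{t_i}\|\le\Omega_N+\big(2\kappa k/N+\Omega_NO(\sqrt k)+o(k)\big)^{1/2},
\]
where the $O$ term does not depend on $N$. Hence the pairs $(X_k^z,S_{\lfloor k\cdot\rfloor}/\sqrt k)$ are tight. Every limit $(Z^z,W)$ is continuous, and $Z^z$ takes values in $C$.

Write $Z^z=z+W+L^z$. The increments of $L^z$ lie in $K\cap V$, where $\|n\|\le\ip n{\bar q}$ by \eqref{eq:qbar}. So $L^z$ has bounded variation. Fix a countable dense subset $C_0$ of the relative interior of $C$. Pass to a subsequence on which the pairs converge for $z=0$ and for all $z\in C_0$. Write $Z=Z^0$ and $L=L^0$.

\emph{Step 2: the drift.} Fix $z\in C_0$, and let $W^*_t=2\|\bar q\|\max_{s\le t}\|W(s)\|$. Pass to the limit in Lemma~\ref{lem:block} with $i=0$, first for $c=\sqrt k\,z$ and then for $c=0$. This gives
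\begin{equation}\label{eq:L}
\|L^z(t)\|\le\sqrt{\kappa t}+W^*_t,\qquad2\ip z{L^z(t)}\le\kappa t+W^*_t\|L^z(t)\| .
\end{equation}
As $z$ is relatively interior, there is an $r>0$ with $\ip zn\ge r\|n\|$ on $K\cap V$. Therefore $\E\|L^z(t)\|=O(t)$ and $\E\|L^z(t)\|^4=O(t^2)$ as $t\to0$. H\"older's inequality and then \eqref{eq:L} yield
\begin{equation}\label{eq:small}
\E\|L^z(t)\|^2=O(t^{4/3}),\qquad2\ip z{\E L^z(t)}\le\kappa t+o(t).
\end{equation}
By a diagonal argument, there is a sequence of integers $N\to\infty$ along which
\[
b(z)=-\lim N\,\E L^z(1/N)
\]
exists for all $z\in C_0$. We have $-b(z)\in K\cap V$ and $-2\ip{b(z)}z\le\kappa$.

Run the iterations from $\sqrt k\,z$ and $\sqrt k\,z'$ with the same operators. Any joint limit satisfies $\|z-z'+L^z(t)-L^{z'}(t)\|\le\|z-z'\|$, so $\ip{z-z'}{L^z(t)-L^{z'}(t)}\le0$. Thus $b$ is monotone.

\emph{Step 3: the variational inequality.} Fix $z\in C_0$ and $N$, and let $s_i=i/N$. For $0\le i<N$, start a copy of the iteration from $\sqrt k\,z$ at time $\lfloor ks_i\rfloor$. Run it until time $\lfloor ks_{i+1}\rfloor$ with the same operators as $X_k$.

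Take a joint limit. It consists of $(Z,W)$ and the total corrections $\lambda_0,\dots,\lambda_{N-1}$ of the copies. Each $\lambda_i$ has the law of $L^z(1/N)$ and is independent of $(Z(s_0),\dots,Z(s_i),\lambda_0,\dots,\lambda_{i-1})$. Non-expansiveness gives, as in Step 2,
\[
\ip{Z(s_i)-z}{L(s_{i+1})-L(s_i)-\E\lambda_i}\le\ip{Z(s_i)-z}{\lambda_i-\E\lambda_i}.
\]
The right sides are martingale differences. If we stop them when $\|Z(s_i)-z\|$ exceeds $M$, their total variance is $O(M^2N^{-1/3})$ by \eqref{eq:small}. So their partial sums tend to $0$ uniformly in probability as $N\to\infty$. The left sides depend only on $(Z,W)$ and form Riemann--Stieltjes sums. Summing over intervals with rational endpoints, we find that almost surely
\begin{equation}\label{eq:vi}
\ip{Z-z}{dL+b(z)\,dt}\le0\qquad\text{for all }z\in C_0 .
\end{equation}

\emph{Step 4: the operator.} Define the graph
\[
B=\{(y,w)\in C\times V\,|\,\ip{y-z}{w-b(z)}\ge0\text{ for all }z\in C_0\}.
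\]
Note that every $c\in C$ is a limit of points of $C_0\cap(c+C)$.

Suppose $y\in C$, $w\in V$, and $\tau\ge0$ satisfy $\ip{y-z}{w-\tau b(z)}\ge0$ for all $z\in C_0$. Let $(y',w')\in B$ and $c=(y+y')/2$. For $z\in C_0\cap(c+C)$,
\[
\ip{y-z}w+\tau\ip{y'-z}{w'}\ge2\tau\ip{z-c}{-b(z)}\ge0 .
\]
Letting $z\to c$ gives
\begin{equation}\label{eq:ext}
\ip{y-y'}{w-\tau w'}\ge0 .
\end{equation}
The case $\tau=1$ shows that $B$ is monotone. By the Debrunner--Flor theorem, $b$ has a maximal monotone extension whose domain lies in the closed convex hull $C$ of $C_0$ \cite[Chapter~21]{BC}. This extension is contained in $B$, so it equals $B$.

Let $(y,w)\in B$. For $z\in C_0\cap(y+C)$ we have $\ip{z-y}w\le\ip{z-y}{b(z)}\le0$. By density, $-w\in K$. For $z=(1-\varepsilon)y+a\in C_0$ with $a\in C$, we have
\[
\ip{y-z}w\ge\frac{\ip{\varepsilon z-a}{b(z)}}{1-\varepsilon}\ge-\frac{\varepsilon\kappa}{2(1-\varepsilon)} .
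\]
Let $a\to0$, divide by $\varepsilon$, and let $\varepsilon\to0$ to get $-2\ip wy\le\kappa$. So $B$ is admissible.

Finally, let $w(t)$ and $\tau(t)$ be the densities of $-dL$ and $dt$ with respect to $dt+|dL|$. By \eqref{eq:vi}, inequality \eqref{eq:ext} applies to $(Z(t),w(t),\tau(t))$ almost everywhere for this measure. Thus $Z$ solves \eqref{eq:sde}.
\end{proof}

Applying Theorems~\ref{thm:clt} and \ref{thm:class} to the operators $\Pi_C+\eta_\omega$ shows that the process of Theorem~\ref{thm:clt} solves \eqref{eq:sde} with $B=N_C$. So in finite dimensions it is the normally reflected Brownian motion of Tanaka \cite{Ta}. For piecewise affine operators, no other limit is possible.

\begin{cor}\label{cor:poly}
Suppose $\cH$ is covered by finitely many polyhedra, on each of which every $T_\omega$ is affine. If $v=0$, then (H1) holds and $X_k$ converges in law to Brownian motion reflected in $C$, for any value of $\kappa$.
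\end{cor}
\begin{proof}
The range of $I-T$ is a finite union of polyhedra, hence closed. So $T$ has a fixed point.

Let $z\in C_0$. If $x$ lies in a piece whose recession cone contains $z$, then $r\mapsto\ip{F_\omega(x+rz)}z$ is affine on $[0,\infty)$. By Lemma~\ref{lem:push}, it vanishes. For some $\varepsilon>0$ and all large $k$, the other pieces miss the ball of radius $2\varepsilon\sqrt k$ about $\sqrt k\,z$. Hence $\ip{L^z}z$, and with it $L^z$, vanishes until $\|W\|$ reaches $\varepsilon$. By \eqref{eq:L}, $\E\|L^z(t)\|=o(t)$. So $b=0$ and $B=N_C$ along every subsequence.
\end{proof}

\section{Counter example: cosmic divergence caused by noise}\label{s:count}
In this section, we show that a single coordinate of noise orthogonal to $C$ can produce any admissible drift, even when all of $C$ consists of ordinary fixed points.

\subsection{General construction}
\begin{thm}\label{thm:real}
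Let $C\subseteq\R^d$ be a closed convex cone with nonempty interior. Let $B$ be admissible for $C$ with a constant $\kappa_0>0$, and let $\eta$ be centered and square-integrable in $\R^d$. Put $\sigma=3\sqrt{\kappa_0}$. There is a firmly non-expansive $U$ on $\R^{d+1}$, fixing every point of $C\times\{0\}$, such that the iteration
\[
(x^{k+1},a^{k+1})=U(x^k,a^k)+(\eta_{k+1},\pm\sigma),\qquad a^0=\sigma,
\]
with independent fair signs, has $a^k$ bounded and
\begin{equation}\label{eq:sim}
x^{k+1}=(I+B)^{-1}(x^k)+\eta_{k+1}.
\end{equation}
If $B(\lambda z)=\lambda^{-1}B(z)$ for all $\lambda>0$, then $x^{\lfloor kt\rfloor}/\sqrt k$ converges in law to the solution of \eqref{eq:sde} for this $B$.
\end{thm}
\begin{proof}
Consider the union of the two monotone graphs
\[
\{((z',0),(n,0))\,|\,n\in N_C(z')\},\qquad\{((z,s),(b,2s))\,|\,b\in B(z),\ |s|\ge\sigma/6\}.
\]
It is monotone, because
\[
\ip{b-n}{z-z'}+2s^2\ge\ip bz+2s^2\ge-\kappa_0/2+\sigma^2/18=0 .
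\]
Let $U$ be the resolvent of a maximal monotone extension. Then $U(x,0)=(\Pi_Cx,0)$, and $U(x,a)=((I+B)^{-1}x,a/3)$ for $|a|\ge\sigma/2$. The set $\sigma/2\le|a|\le3\sigma/2$ is invariant under $a\mapsto a/3\pm\sigma$. This proves \eqref{eq:sim}.

The two formulas for $U$ show that its fixed points at infinity lie in $C\times\{0\}$. Conversely, the direction of a ray of fixed points is a fixed point at infinity. So Theorem~\ref{thm:class} gives tightness, with continuous limits in $C$.

Suppose $B$ is homogeneous and $b\in B(z)$. Then $b/\sqrt k\in B(\sqrt k\,z)$. Also $\ell_j=x^j-\eta_j-x^{j-1}$ satisfies $-\ell_j\in B(x^j-\eta_j)$. Hence
\[
\ip{x^j-\eta_j-\sqrt k\,z}{\ell_j+b/\sqrt k}\le0 .
\]
Sum over an interval and divide by $k$. The total variations $\sum_j\|\ell_j\|/\sqrt k$ are tight by \eqref{eq:qbar}, so these sums converge to Stieltjes integrals along any convergent subsequence. Every limit therefore solves \eqref{eq:sde} for $B$, and Fact~\ref{fact:cepa} identifies it.
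\end{proof}

Taking $B(z)=-(m-1)/(2z)$ on the half-line gives the Bessel process of any real dimension $m>1$. The logarithmic barrier of the cone $z_1\le\dots\le z_d$ gives Dyson's Brownian motion, in the formulation of \cite{CL}.

\subsection{Cosmic divergence}
Let $\lambda(s)=2+\sin\log\log(s+9)$, and define on the open quadrant
\[
B(z)=-\big(1/z_1,\ \lambda(z_2)/z_2\big).
\]
Since $|s\lambda'(s)|<1\le\lambda(s)$, the function $\lambda(s)/s$ decreases from $\infty$ to $0$. So $B$ is admissible with constant $8$. Apply Theorem~\ref{thm:real} with $\eta=0$.

The sequence \eqref{eq:sim} is now deterministic, and both coordinates tend to infinity. We have $(x_2^{k+1})^2-(x_2^k)^2=2\lambda(x_2^{k+1})+o(1)$, and likewise for $x_1$ with $1$ in place of $\lambda$. Thus both coordinates are of order $\sqrt k$. Since $\lambda$ varies slowly,
\[
(x_1^k)^2=2k(1+o(1)),\qquad(x_2^k)^2=2k\big(\lambda(\sqrt k)+o(1)\big).
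\]
So $x_2^k/x_1^k$ has lower limit $1$ and upper limit $\sqrt3$.

The operator $U$ on $\R^3$ is firmly non-expansive and has fixed points, so all of its noiseless orbits converge. With a coin flip added to the third coordinate, the iterates go to infinity, and their direction does not converge even in law.

\section{Discussion}\label{s:disc}
\subsection{Interpretation}
Above the scale $\sqrt k$, the iteration depends on the operators only through $C$ and $\eta$. At the scale $\sqrt k$ there is one more effect. The noise $\nu$ cannot move the iterates away from $V$, but the energy it supplies can be converted into an outward drift along $C$. The constant $\kappa$ bounds the rate of this conversion.

Consider the operator on $\ell^2$ from \cite[Section~4]{Ryu}, whose direction tends weakly to $0$. It is the gradient step of a convex function that is bounded below, and its cone $C$ consists of the nonnegative sequences. Add any nonzero, centered, square-integrable noise. Then (H2) holds and $\kappa=0$. By Theorem~\ref{thm:clt}, the direction converges in law, in the norm topology, to a random unit vector.

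Under (H2), $C$ is the recession cone of $f$. For logistic regression on strictly separable data, it is the cone of classifiers with nonnegative margins. Noiseless gradient descent selects the maximum margin direction (see \cite{JDST}). By Theorem~\ref{thm:lil}, additive noise with nonsingular covariance, however small, makes every direction of $C$ a cosmic accumulation point.

Averagedness cannot be dropped: for $T=-I$ we have $C=\{0\}$, while symmetric additive noise produces a random walk up to signs. The rate $o(\sqrt k)$ in (H3) cannot be relaxed to $O(\sqrt k)$. Indeed, \eqref{eq:sim} with a Bessel drift has $V=\R$, and its limit is not reflected Brownian motion. Finally, for additive noise $\E\|x^k-T^k(x^0)\|^2\le k\,\E\|\xi\|^2$. So when $\|T^k(0)\|/\sqrt k\to\infty$, the noisy and noiseless directions agree asymptotically in probability.

\subsection{Relationship to existing work}
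The half-space property that defines $C$ is the conclusion of \cite[Theorem~5.1]{Ryu}. Guti\'errez and Karlsson \cite{GK} relate it to metric functionals. The ergodic theorems of \cite{KM,GoK} hold for far more general spaces and maps, but give no limiting direction when the escape rate is zero. Paeng, Park, and Ryu \cite{PPR} prove a law of large numbers and variance bounds for randomized coordinate updates. Hermer, Luke, and Sturm \cite{HLS} assume an invariant measure, and Bravo and Cominetti \cite{BrC} study convergence to fixed points under decreasing step sizes. We are not aware of an earlier scaling limit for general averaged operators in the critical case.

Special cases of Theorem~\ref{thm:clt} are classical. For $T_\omega(x)=\max\{x+\xi_\omega,0\}$, it is the limit theorem for a critically loaded queue. Collapse onto a cone followed by reflection is a familiar pattern in heavy traffic theory, for instance in Stolyar's work \cite{Sto}. Bessel limits go back to Lamperti \cite{Lam}. Drifts induced by transversal noise appear in Katzenberger's theorem on smooth manifolds of equilibria \cite{Ka}, in reflected Brownian motion in widening domains \cite{Pi}, and in Larsson's study of analytic potentials \cite{Lar}. Theorem~\ref{thm:class} needs no regularity of this kind, because it obtains the drift from non-expansiveness alone.

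Conditions (H1) and (H2), and the extraction of the noise from resolvents, are modeled on the work of Maxwell and Woodroofe \cite{MW} and of Kipnis and Varadhan \cite{KV} on additive functionals of Markov chains. The scheme $\Gamma_N$ is Moreau's catching-up algorithm \cite{Mo}.

\section{Conclusion}
We showed that a random averaged iteration with zero drift and slow mean escape follows a random walk reflected in its cone of fixed points at infinity. This yields a law of the iterated logarithm in every separable Hilbert space, and cosmic convergence in law when the noise at infinity is nonzero and lies in the closed span of the cone. In finite dimensions, the only possible correction is a monotone drift.

Two questions remain open. We do not know whether Theorem~\ref{thm:class} has a counterpart in infinite dimensions. We also do not know whether its drift is independent of the subsequence for semialgebraic operators, as Corollary~\ref{cor:poly} shows it is for piecewise affine ones.

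\begin{thebibliography}{99}
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{BDM} H. H. Bauschke, G. R. Douglas, and W. M. Moursi, On a result of Pazy concerning the asymptotic behaviour of nonexpansive mappings, J. Fixed Point Theory Appl. 18 (2016).
\bibitem{BrC} M. Bravo and R. Cominetti, Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds, arXiv:2208.04193.
\bibitem{Br} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.
\bibitem{Ce} E. C\'epa, Probl\`eme de Skorohod multivoque, Ann. Probab. 26 (1998).
\bibitem{CL} E. C\'epa and D. L\'epingle, Diffusing particles with electrostatic repulsion, Probab. Theory Related Fields 107 (1997).
\bibitem{dA} A. de Acosta, A new proof of the Hartman--Wintner law of the iterated logarithm, Ann. Probab. 11 (1983).
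\bibitem{Fr} D. A. Freedman, On tail probabilities for martingales, Ann. Probab. 3 (1975).
\bibitem{GoK} S. Gou\"ezel and A. Karlsson, Subadditive and multiplicative ergodic theorems, J. Eur. Math. Soc. 22 (2020).
\bibitem{GK} A. W. Guti\'errez and A. Karlsson, Comments on the cosmic convergence of nonexpansive maps, arXiv:2103.14499.
\bibitem{HLS} N. Hermer, D. R. Luke, and A. Sturm, Nonexpansive Markov operators and random function iterations for stochastic fixed point problems, arXiv:2205.15897.
\bibitem{JDST} Z. Ji, M. Dud\'ik, R. E. Schapire, and M. Telgarsky, Gradient descent follows the regularization path for general losses, COLT 2020.
\bibitem{KM} A. Karlsson and G. A. Margulis, A multiplicative ergodic theorem and nonpositively curved spaces, Comm. Math. Phys. 208 (1999).
\bibitem{Ka} G. S. Katzenberger, Solutions of a stochastic differential equation forced onto a manifold by a large drift, Ann. Probab. 19 (1991).
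\bibitem{KV} C. Kipnis and S. R. S. Varadhan, Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions, Comm. Math. Phys. 104 (1986).
\bibitem{Lam} J. Lamperti, A new class of probability limit theorems, J. Math. Mech. 11 (1962).
\bibitem{Lar} M. Larsson, Langevin dynamics along the zero set of real-analytic potentials, arXiv:2608.09840.
\bibitem{MW} M. Maxwell and M. Woodroofe, Central limit theorems for additive functionals of Markov chains, Ann. Probab. 28 (2000).
\bibitem{Mo} J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, J. Differential Equations 26 (1977).
\bibitem{PPR} J. Paeng, J. Park, and E. K. Ryu, Coordinate-update algorithms can efficiently detect infeasible optimization problems, arXiv:2305.12211.
\bibitem{Pazy} A. Pazy, Asymptotic behavior of contractions in Hilbert space, Israel J. Math. 9 (1971).
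\bibitem{Pi} R. G. Pinsky, Transience/recurrence for normally reflected Brownian motion in unbounded domains, Ann. Probab. 37 (2009).
\bibitem{Ryu} E. K. Ryu, Cosmic divergence, weak cosmic convergence, and fixed points at infinity, J. Fixed Point Theory Appl. 20 (2018), Paper 109.
\bibitem{Sto} A. L. Stolyar, MaxWeight scheduling in a generalized switch: state space collapse and workload minimization in heavy traffic, Ann. Appl. Probab. 14 (2004).
\bibitem{Str} V. Strassen, An invariance principle for the law of the iterated logarithm, Z. Wahrsch. Verw. Gebiete 3 (1964).
\bibitem{Ta} H. Tanaka, Stochastic differential equations with reflecting boundary condition in convex regions, Hiroshima Math. J. 9 (1979).
\end{thebibliography}

\end{document}
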